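\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Inexact Proximal Point Algorithms for Global Optimization\\ without Summable Errors or Single-Valued Proximal Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inexact proximal point (IPP) method of Zhang, Han, Chow, Osher and Schaeffer for the global minimization of continuous nonconvex functions. Their convergence theorem requires square-summable proximal errors, and its application to Gibbs means, the zeroth-order estimates used in practice, requires a single-valued proximal operator. We remove both requirements. First, under weaker assumptions on the objective, it suffices that the errors tend to zero. This is also necessary when the minimizer is unique, and our lower bound on the damping parameter is optimal. Second, when the proximal operator is replaced by the Gibbs mean, no hypothesis on the proximal error is needed. The damped method reaches the global minimum from almost every initial point, however slowly the temperature decreases to zero, for any number of global minimizers and with no smoothness. The proof shows that a Gibbs mean can be a poor proximal estimate only where the iteration expands volume strongly. After a small random perturbation, the result extends to numerically integrated Gibbs means and holds almost surely from every initial point. Damping is essential: without it, an open set of initial points can be attracted to a point that is not even stationary.
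\end{abstract}

\section{Introduction}
Many problems in learning, control and engineering design ask for the global minimum of a nonconvex function $f:\R^d\to\R$ that is accessible only through its values. Local descent is of limited use for them, since it stops at whichever local minimizer it meets. Proximal point methods take a wider view of the objective. Their basic step is the set-valued \emph{proximal operator}
\begin{equation}\label{eq:prox}
\prox_{tf}(x):=\argmin_{z\in\R^d}\phi(z;x,t),\qquad \phi(z;x,t):=f(z)+\frac{1}{2t}\norm{z-x}^2,
\end{equation}
which can leave a local well when $t$ is large.

Zhang, Han, Chow, Osher and Schaeffer \cite{ZHCOS} introduced an \emph{inexact proximal point} (IPP) method, recalled in Algorithm~\ref{alg:IPP}. It moves a fraction $\alpha_k\ge\alpha_{\min}$ of the way from $x^k$ to an estimate $y^k$ of a point $\hat x^k\in\prox_{t_kf}(x^k)$, and it adapts $t_k\in[\tau,T]$ by factors $\eta_-<1<\eta_+$. They assume that $f$ is continuous, that it is $p$-coercive for some $p>0$ (that is, $f(x)/\norm x^p\to\infty$ as $\norm{x}\to\infty$), and that for some $\mu>0$
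\begin{equation}\label{eq:gap}
0\in\partial f(x)\ \text{ and }\ f(x)<f_{\min}+\mu\quad\Longrightarrow\quad f(x)=f_{\min},
\end{equation}
where $\partial f$ is the Fr\'echet subdifferential. Their main result \cite[Theorem 1]{ZHCOS} states that $f(x^k)\to f_{\min}$ if
\begin{equation}\label{eq:old}
\sum_{k}\norm{y^k-\hat x^k}^2<\infty,\qquad \alpha_{\min}>1-\eta_-,
\end{equation}
and $T$ is large relative to a bound on the iterates. In Section~\ref{sec:IPP} we replace \eqref{eq:gap} and \eqref{eq:old} by sharp conditions.

In the zeroth-order setting, $y^k$ is computed from the \emph{Gibbs mean} at a temperature $\delta>0$,
\begin{equation}\label{eq:mean}
\prox^\delta_{tf}(x):=\frac{\int z\exp(-\phi(z;x,t)/\delta)\,dz}{\int\exp(-\phi(z;x,t)/\delta)\,dz}.
\end{equation}
Here even a sharp error condition is of no direct help, because the error need not be small. When $\prox_{tf}(x)$ has several elements, \eqref{eq:mean} averages them \cite[Corollary 1]{ZHCOS}. For $f(z)=(z^2-1)^2$, the Gibbs mean at the local maximizer $x=0$ is $0$ for all $t$ and $\delta$. The guarantees for the tensor-train and Monte Carlo algorithms of \cite{ZHCOS} therefore assume conditions that make \eqref{eq:prox} single-valued: prox-regularity, or a unique minimizer that is nondegenerate or sharp.

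In Section~\ref{sec:GIPP} we show that damping makes such conditions unnecessary. A special case reads as follows. \emph{Let $f$ be continuous and $2$-coercive and satisfy \eqref{eq:gap}, and let $T$ exceed a constant depending only on $f$ and $\tau$. If $\alpha_k=\alpha\in[1-\sqrt{\eta_-},1)$ and $y^k=\prox_{t_kf}^{\delta_k}(x^k)$ for any sequence $1\ge\delta_k\downarrow0$, then $f(x^k)\to f_{\min}$ for almost every $x^0\in\R^d$.} This statement is false for $\alpha=1$.

\subsection{Prior work}
The analysis of proximal point methods with summable errors goes back to Rockafellar \cite{Roc}. Nonsummable errors have been treated for convex and monotone problems, for instance in \cite{Zas,LMT}. For global optimization, Heaton, Wu Fung and Osher \cite{HWO} introduced the adaptive rule for $t_k$ and proved convergence with exact proximal points, a large initial $t$, and $|1-\alpha|<\sqrt{\eta_-}$. The number $1-\sqrt{\eta_-}$ and the idea of descending on the Moreau envelope come from their work. We show that this threshold survives errors, includes its endpoint, and cannot be lowered.

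Formula \eqref{eq:mean} was proposed as a proximal estimate in \cite{HWO,OHW}. Its consistency is studied in \cite{TWHO,ZHCOS}, its rate for weakly convex functions in \cite{MPV}, and its use in convex splitting methods in \cite{DCW}. At a fixed temperature, Naldi, Labarri\`ere, Molinari and Villa \cite{NLMV} prove that the undamped Gibbs iteration converges to a stationary point of a smoothed envelope; such a point need not be near a minimizer of $f$. The same iteration is known as consensus hopping and as mean-field model predictive path integral control. Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} and Fiedler and Borghi \cite{FB} prove that, at low temperature and large $t$, it approaches a small neighborhood of a \emph{unique} global minimizer. Their arguments rest on contraction, and \cite{FHKM} explains why contraction does not carry over to several minimizers. Proximal basin hopping \cite{LMV} obtains high-probability guarantees for a different algorithm, which includes a local solver.

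Almost-everywhere avoidance of saddle points is usually derived from center-stable manifold theorems \cite{Lee}, including non-autonomous ones \cite{MB}. In our setting the Jacobians blow up as $\delta_k\to0$, the unstable points move with $k$, and the parameters depend discontinuously on the trajectory. We use a change of variables instead. Deducing almost-global convergence from the growth of a measure is an established idea in control theory; see Rantzer \cite{Ran}.

\subsection{Contributions and organization}
We prove the following.
\begin{enumerate}
\item The main theorem of \cite{ZHCOS} holds with errors that merely tend to zero, with $\alpha_{\min}\ge1-\sqrt{\eta_-}$, and with \eqref{eq:gap} replaced by a necessary condition. Above the endpoint, the threshold for $T$ is explicit and does not refer to the iterates (Theorem~\ref{thm:IPP}). A stochastic version and a rate follow.
\item With Gibbs means and $\alpha_k$ bounded away from $1$, the proximal error condition can be dropped, and its asymptotic validity becomes a conclusion (Theorem~\ref{thm:gibbs}). To our knowledge, this is the first proof that this iteration reaches the global minimum of a general continuous objective whose proximal operator is multi-valued.
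\item Neither end of the damping range $[1-\sqrt{\eta_-},1)$ can be relaxed (Propositions~\ref{prop:low} and~\ref{prop:high}).
\end{enumerate}
Section~\ref{sec:IPP} treats general estimates. Section~\ref{sec:approx} collects properties of Gibbs means, and Section~\ref{sec:GIPP} proves almost-everywhere convergence. Section~\ref{sec:sharp} gives the counterexamples, and Section~\ref{sec:concl} discusses limitations. Deferred proofs are in Appendix~\ref{app}.

\section{Inexact proximal point methods with vanishing errors}\label{sec:IPP}
This section analyzes the method of \cite{ZHCOS}, unchanged, for arbitrary estimates $y^k$.

\begin{algorithm}[ht]
\caption{IPP \cite{ZHCOS}}\label{alg:IPP}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $0<\eta_-<1<\eta_+$, $0<\theta_1\le\theta_2<1$, $\bar\epsilon>0$, $0<\tau\le t_0\le T$, $0<\alpha_{\min}\le\alpha_{\max}\le1$
\FOR{$k=0,1,2,\dots$}
\STATE Take $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and an estimate $y^k$ of $\prox_{t_kf}(x^k)$
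\STATE $x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k$, \quad $q_k=\norm{x^{k+1}-x^k}/t_k$
\STATE $t_{k+1}=\begin{cases}\min\{\eta_+t_k,T\}&\text{if $k\ge1$ and $q_k\le\theta_1q_{k-1}+\bar\epsilon$,}\\ \max\{\eta_-t_k,\tau\}&\text{if $k\ge1$ and $q_k>\theta_2q_{k-1}+\bar\epsilon$,}\\ t_k&\text{otherwise}\end{cases}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two properties of the update of $t_k$ will be used repeatedly:
\begin{equation}\label{eq:rule}
t_{k+1}\ge\eta_-t_k,\qquad\text{and}\qquad k\ge1,\ q_k\le\bar\epsilon\ \Longrightarrow\ t_{k+1}=\min\{\eta_+t_k,T\}.
\end{equation}
Our assumptions on the objective are the following.

\begin{assumption}\label{as:1}
The function $f:\R^d\to\R$ is continuous, and $f(x)\to\infty$ as $\norm x\to\infty$.
\end{assumption}
\begin{assumption}\label{as:2}
There are $\mu,\bar t>0$ such that $x\in\prox_{\bar tf}(x)$ and $f(x)<f_{\min}+\mu$ imply $f(x)=f_{\min}$.
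\end{assumption}

From now on we normalize $f_{\min}=0$. Let $X^*$ be the set of global minimizers, fix $x^*\in X^*$, and let $B_R$ be the closed ball of radius $R$ about $x^*$. The Moreau envelope $u(x,t):=\min_z\phi(z;x,t)$ is continuous, vanishes exactly when $x\in X^*$, and satisfies
\[
0\le u(x,t)\le\min\{f(x),\ \dist(x,X^*)^2/(2t)\}.
\]
Also, $x\in\prox_{tf}(x)$ implies $x\in\prox_{sf}(x)$ for all $s\le t$. Hence, if
\begin{equation}\label{eq:T}
T\ge\bar t\quad\text{and}\quad T>R^2/(2\mu),
\end{equation}
then every $x\in B_R$ with $x\in\prox_{Tf}(x)$ lies in $X^*$.

Condition \eqref{eq:gap} implies Assumption~\ref{as:2} for every $\bar t$, because $x\in\prox_{\bar tf}(x)$ gives $0\in\partial f(x)$. The quadratic growth condition
\begin{equation}\label{eq:QG}
f(x)\ge\tfrac\nu2\dist(x,X^*)^2\quad\text{whenever } f(x)<\mu
\end{equation}
with $\nu>0$ also implies it, with $\bar t=2/\nu$. Thus $x^2(2+\sin(1/x))$ is covered, although it violates \eqref{eq:gap}. Assumption~\ref{as:2} is necessary for convergence from all points of a sublevel set. If it fails, then for every $T$ there is a point $x^0\in\prox_{Tf}(x^0)$ with $f(x^0)>0$ arbitrarily small, and $x^k\equiv x^0$ is an error-free run.

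We measure the error of $y^k$ by the number $e_k\ge0$ defined by
\begin{equation}\label{eq:e}
e_k^2:=\min_z\Big\{\norm{y^k-z}^2+2t_k\big(\phi(z;x^k,t_k)-u_k\big)\Big\},\qquad u_k:=u(x^k,t_k).
\end{equation}
Clearly $e_k\le\norm{y^k-\hat x^k}$ for every $\hat x^k\in\prox_{t_kf}(x^k)$. Let $z^k$ attain the minimum in \eqref{eq:e}, and put $a_k=\norm{y^k-z^k}$, $b_k=(e_k^2-a_k^2)^{1/2}$ and $r_k=\norm{z^k-x^k}$. Then
\begin{align}
2t_kf(z^k)+r_k^2&=2t_ku_k+b_k^2,\label{eq:id}\\
\norm{x^{k+1}-x^k}&\le r_k+a_k\le\sqrt{2t_ku_k}+2e_k,\label{eq:step}\\
u_{k+1}&\le f(z^k)+\frac{((1-\alpha_k)r_k+\alpha_ka_k)^2}{2t_{k+1}},\label{eq:desc}
\end{align}
where \eqref{eq:desc} follows by using $z^k$ as a competitor in $u_{k+1}$.

The next lemma says that a fixed number of accurate steps erases the effect of all earlier errors. Its proof is an invariance argument in the style of LaSalle \cite{LaS}.

\begin{lemma}\label{lem:window}
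Let Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:T} hold, and let $\alpha_{\min}\ge1-\sqrt{\eta_-}$. For every $\gamma>0$ there are $L\in\mathbb N$ and $\omega>0$ such that, in every run of Algorithm~\ref{alg:IPP} and for every $n>L$,
\[
x^k\in B_R\ \text{ and }\ e_k\le\omega\ \text{ for } n-L\le k\le n\quad\Longrightarrow\quad f(x^n)<\gamma\ \text{ and }\ t_n=T.
\]
\end{lemma}
\begin{proof}
We first prove the conclusion $f(x^n)<\gamma$. Suppose that for each $j$ it fails in some run with $L=j$ and $\omega=1/j$. Shift the indices so that the window ends at $0$. By \eqref{eq:id}, the tuples $(x^k,z^k,t_k,\alpha_k)$ in these windows lie in a fixed compact set. A diagonal subsequence converges to a sequence indexed by $k\le0$, with $f(x^0)\ge\gamma$, that satisfies
\begin{equation}\label{eq:limit}
\begin{gathered}
x^k\in B_R,\qquad z^k\in\prox_{t_kf}(x^k),\qquad x^{k+1}=(1-\alpha_k)x^k+\alpha_kz^k,\qquad t_{k+1}\ge\eta_-t_k,\\
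\norm{x^{k+1}-x^k}<\bar\epsilon t_k\ \Longrightarrow\ t_{k+1}=\min\{\eta_+t_k,T\}.
\end{gathered}
\end{equation}
Since $(1-\alpha_k)^2\le\eta_-$, every such sequence obeys
\begin{equation}\label{eq:chain}
u_{k+1}\le f(z^k)+\frac{(1-\alpha_k)^2r_k^2}{2t_{k+1}}\le f(z^k)+\frac{\eta_-r_k^2}{2t_{k+1}}\le f(z^k)+\frac{r_k^2}{2t_k}=u_k .
\end{equation}
So $u_k$ tends to a finite limit $c\ge u_0>0$ as $k\to-\infty$. The relations \eqref{eq:limit} are preserved under pointwise limits. Moving the index $-j$ to $0$ and taking a second diagonal limit as $j\to\infty$, we get a sequence indexed by $k\ge0$ that satisfies \eqref{eq:limit} and has $u_k\equiv c$. For it, equality holds throughout \eqref{eq:chain}.

Suppose $r_k>0$ for some $k$. Equality forces $(1-\alpha_k)^2=\eta_-$, hence $z^k\ne x^{k+1}$. It also forces $t_{k+1}=\eta_-t_k<T$ and $\phi(z^k;x^{k+1},t_{k+1})=c$. If $r_{k+1}=0$, then $x^{k+2}=x^{k+1}$ and $t_{k+2}>t_{k+1}$, so that $u_{k+2}\le\phi(z^k;x^{k+1},t_{k+2})<c$, which is false. Thus $r_{k+1}>0$. By induction $t_k\to0$, contradicting $t_k\ge\tau$. Therefore $r_k=0$ for all $k$. Then $x^k$ is constant and $t_k$ reaches $T$, so $x^0\in\prox_{Tf}(x^0)$. By \eqref{eq:T} we get $x^0\in X^*$ and $c=0$, a contradiction.

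To obtain $t_n=T$, we may assume that $\gamma$ and $\omega$ satisfy $\sqrt{2T\gamma}+2\omega\le\bar\epsilon\tau$. Take $L'$ with $\eta_+^{L'}\tau\ge T$, and replace $L$ by $L+L'$. The first part gives $u_k\le f(x^k)<\gamma$ for $n-L'\le k\le n$. For these $k$, \eqref{eq:step} gives $q_k\le\bar\epsilon$, and \eqref{eq:rule} yields $t_n=T$.
\end{proof}

Part (i) of the next theorem has the form of \cite[Theorem 1]{ZHCOS}, in which $T$ is compared with a bound on the iterates. Since the iterates depend on $T$, we also give in part (ii) a threshold that is fixed in advance.

\begin{theorem}\label{thm:IPP}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, and let $\{x^k\}$ be generated by Algorithm~\ref{alg:IPP} with $\alpha_{\min}\ge1-\sqrt{\eta_-}$.
\begin{enumerate}
\item[(i)] If \eqref{eq:T} holds, $x^k\in B_R$ for all large $k$, and $e_k\to0$, then $f(x^k)\to f_{\min}$, and $t_k=T$ for all large $k$.
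\item[(ii)] Let $\alpha_{\min}>1-\sqrt{\eta_-}$, let $H>0$, and let $\epsilon_k\to0$ be any sequence of tolerances. If $T$ exceeds the constant $T_0$ in \eqref{eq:T0}, then $f(x^k)\to f_{\min}$ in every run with $f(x^0)\le H$ and $e_k\le\epsilon_k$ for all $k$.
\item[(iii)] Conversely, if $X^*=\{x^*\}$ and $f(x^k)\to f_{\min}$, then $e_k\le\norm{y^k-\hat x^k}\to0$ for every choice of $\hat x^k\in\prox_{t_kf}(x^k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is immediate from Lemma~\ref{lem:window}.

For (ii), put $\lambda=(1-\alpha_{\min})/\sqrt{\eta_-}<1$ and $C=1/(\eta_-(1-\lambda))\ge1$. By convexity, $(\lambda r_k+a_k/\sqrt{\eta_-})^2\le\lambda r_k^2+Ca_k^2$. Hence \eqref{eq:rule}, \eqref{eq:id} and \eqref{eq:desc} give $2t_k(u_{k+1}-u_k)\le Ce_k^2-(1-\lambda)r_k^2$. Since $r_k^2\ge\frac12\norm{x^{k+1}-x^k}^2-e_k^2$,
\begin{equation}\label{eq:desc2}
t_k(u_{k+1}-u_k)\le Ce_k^2-\tfrac{1-\lambda}{4}\norm{x^{k+1}-x^k}^2 .
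\end{equation}
Let $\kappa=\eta_-(1-\lambda)\bar\epsilon^2\tau^2/4$ and $\epsilon_*=\max_k\epsilon_k$. Take $K\ge1$ with $C\epsilon_k^2\le\kappa(1-1/\eta_+)$ for all $k\ge K$, and define
\begin{equation}\label{eq:T0}
\begin{gathered}
\bar V=H+\frac1\tau\Big(\kappa+C\sum_{k<K}\epsilon_k^2\Big),\qquad R=\epsilon_*+\max\Big\{\norm{z-x^*}:f(z)\le\bar V+\frac{\epsilon_*^2}{2\tau}\Big\},\\
T_0=\max\Big\{\bar t,\ \frac{R^2}{2\mu},\ \frac{R^2+2\kappa}{2\bar V}\Big\}.
\end{gathered}
\end{equation}
None of these numbers depends on $T$. We show by induction that $x^k\in B_R$ and $V_k:=u_k+\kappa/t_k\le\bar V$. This holds for $k=0$; assume it for $k$. By \eqref{eq:id}, $f(z^k)\le\bar V+\epsilon_*^2/(2\tau)$. So $y^k\in B_R$, and hence $x^{k+1}\in B_R$. If $k<K$, summing \eqref{eq:desc2} gives $V_{k+1}\le\bar V$. If $k\ge K$, then by \eqref{eq:rule} one of three cases occurs.
\begin{itemize}
\item If $q_k>\bar\epsilon$, then $t_k(V_{k+1}-V_k)\le Ce_k^2-\kappa/\eta_-+\kappa(1/\eta_--1)\le0$.
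\item If $t_{k+1}=\eta_+t_k$, then $t_k(V_{k+1}-V_k)\le Ce_k^2-\kappa(1-1/\eta_+)\le0$.
\item If $t_{k+1}=T$, then $V_{k+1}\le(R^2+2\kappa)/(2T)\le\bar V$.
\end{itemize}
This completes the induction, and (i) applies.

For (iii), we have $x^k\to x^*$ and $\norm{\hat x^k-x^k}\le\norm{x^*-x^k}$. Therefore
\begin{equation}\label{eq:converse}
\norm{y^k-\hat x^k}\le\norm{x^{k+1}-x^k}/\alpha_{\min}+\norm{x^k-x^*},
\end{equation}
and the right side tends to zero.
\end{proof}

The stochastic result \cite[Theorem 2]{ZHCOS} assumes $\mathbb P(\norm{y^k-\hat x^k}^2>\epsilon_k)\le p_k$ with both $\{\epsilon_k\}$ and $\{p_k\}$ summable. By the next theorem and the Borel--Cantelli lemma, summability of $\{\epsilon_k\}$ can be replaced by $\epsilon_k\to0$. If summability of $\{p_k\}$ is also replaced by $p_k\to0$, convergence still holds in probability.

\begin{theorem}\label{thm:stoch}
Under the hypotheses of Lemma~\ref{lem:window}, consider a random run that stays in $B_R$ almost surely. If $e_k\to0$ almost surely, or in probability, then $f(x^k)\to f_{\min}$ in the same sense. If $X^*=\{x^*\}$, both converses hold.
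\end{theorem}
\begin{proof}
The almost sure statement is Theorem~\ref{thm:IPP}(i). For the other, Lemma~\ref{lem:window} gives $\mathbb P(f(x^n)\ge\gamma)\le\sum_{k=n-L}^n\mathbb P(e_k>\omega)\to0$. The converses follow from \eqref{eq:converse}.
\end{proof}

Under quadratic growth, the method converges linearly up to the size of the errors.

\begin{proposition}\label{prop:rate}
In Theorem~\ref{thm:IPP}(i), suppose that \eqref{eq:QG} holds and $\nu T\ge2$. Then, with $\varrho=1-\alpha_{\min}/10$,
\[
\dist(x^n,X^*)^2=\mathcal O\Big(\varrho^n+\sum_{k\le n}\varrho^{n-k}e_k^2\Big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{Approximation of multi-valued proximal operators}\label{sec:approx}
This section records what remains true of the Gibbs approximation when $\phi$ has several minimizers. Define the free energy
\[
F(x,t,\delta):=-\delta\log\int\exp(-\phi(z;x,t)/\delta)\,dz.
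\]
Let $Z$ be a random vector with the Gibbs density $\exp((F-\phi)/\delta)$. Denote its mean by $m=\prox_{tf}^\delta(x)$, its covariance by $\Sigma$, and its variance by $v=v(x,t,\delta):=\operatorname{tr}\Sigma$. The facts below are standard in nature. In particular, (a) is a uniform Laplace principle, and (d) is the Hessian identity of \cite[Theorem 2.2]{NLMV}.

\begin{lemma}\label{lem:gibbs}
Let Assumption~\ref{as:1} hold and let $R>0$.
\begin{enumerate}
\item[(a)] As $\delta\to0^+$, both $F(x,t,\delta)$ and $\E\phi(Z;x,t)$ converge to $u(x,t)$, uniformly on $B_R\times[\tau,T]$.
\item[(b)] There is $C_F>0$ such that $\delta\mapsto F(x,t,\delta)+C_F\delta$ is nondecreasing on $(0,1]$ for all $(x,t)\in B_R\times[\tau,T]$.
\item[(c)] $F(x',t,\delta)\le F(x,t,\delta)+(\norm{x'-m}^2-\norm{x-m}^2)/(2t)$ for all $x,x'\in\R^d$.
\item[(d)] The map $x\mapsto m$ is smooth on $\R^d$, with Jacobian $\Sigma/(t\delta)$.
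\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gibbs}.
\end{proof}

Suppose $y^k=\prox_{t_kf}^{\delta_k}(x^k)+\xi^k$, and write $v_k=v(x^k,t_k,\delta_k)$. Bounding the minimum in \eqref{eq:e} by the average over the Gibbs measure gives
\begin{equation}\label{eq:ev}
e_k^2\le\norm{\xi^k}^2+v_k+2t_k\big(\E\phi(Z;x^k,t_k)-u_k\big).
\end{equation}
On bounded sets the last term vanishes with $\delta_k$. The variance is therefore the only obstruction to a small error. By (d), the variance also controls how much the iteration expands volume.

\section{The Gibbs-IPP algorithm}\label{sec:GIPP}
By \emph{Gibbs-IPP} we mean Algorithm~\ref{alg:IPP} with
\[
y^k=\prox_{t_kf}^{\delta_k}(x^k)+\xi^k,
\]
where $\xi^k$ is the error made in computing the integrals in \eqref{eq:mean}. Let $\{\mathcal F_k\}$ be a filtration such that $x^k,t_k,\alpha_k,\delta_k$ are $\mathcal F_k$-measurable and $\xi^k$ is $\mathcal F_{k+1}$-measurable. The parameters may be chosen adaptively, with boundedly many options at each step.

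\begin{assumption}\label{as:3}
In every run, $\delta_k\in(0,1]$ is nonincreasing and tends to $0$. There are a constant $J$ and deterministic sets $\mathcal P_n$ with at most $J^n$ elements such that $(t_k,\alpha_k,\delta_k)_{k<n}\in\mathcal P_n$ in every run.
\end{assumption}

Any prescribed sequences $\{\alpha_k\}$ and $1\ge\delta_k\downarrow0$ qualify, with $J=3$. So does the sufficient-decrease rule by which \cite[Section 5]{ZHCOS} updates $\alpha_k$ and $\delta_k$. It has two outcomes per step, so $J=6$, and it is shown there to force $\delta_k\to0$.

\begin{assumption}\label{as:4}
One of the following holds.
\begin{enumerate}
\item[(a)] (Exact integrals.) All $\xi^k$ vanish, and $x^0$ is random with a bounded density. In this case we set $\sigma_k=0$ and $\Lambda=1$.
\item[(b)] (Inexact integrals.) The point $x^0$ is arbitrary. There are constants $\Lambda\ge1$ and $\sigma_k>0$ with $\sum_k\sigma_k^2<\infty$ such that, given $\mathcal F_k$, the vector $\xi^k$ has a density bounded by $\Lambda/\vol(B_{\sigma_k})$. Almost surely, $\norm{\xi^k}\le\sigma_k$ for all large $k$.
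\end{enumerate}
\end{assumption}

For deterministic parameter rules, taking $x^0$ Gaussian, or uniform on a ball, turns almost sure statements in case (a) into statements about Lebesgue-almost every initial point.

Case (b) accommodates any integration method, including Monte Carlo and tensor-train quadrature. Compute the Gibbs mean to accuracy $\sigma_k/2$, with summable failure probabilities, and add an independent vector uniform on the centered ball of radius $\sigma_k/2$. Then (b) holds with $\Lambda=2^d$. Only the integration error is restricted here. Nothing is assumed about the distance from $y^k$ to a proximal point.

The key estimate says that, almost surely, $v_k$ is of order $\delta_k$ in geometric mean along the run, regardless of the regularity of $f$.

\begin{lemma}\label{lem:vol}
Let Assumptions~\ref{as:1}, \ref{as:3} and~\ref{as:4} hold, and let $\alpha_{\max}<1$. Almost surely on the event that $\{x^k\}$ is bounded,
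\begin{equation}\label{eq:vol}
\limsup_{n\to\infty}\frac1n\sum_{k<n}\log\Big(1+\frac{\alpha_{\min}v_k}{T\delta_k}\Big)\le A:=\log\frac{J\Lambda}{(1-\alpha_{\max})^d}.
\end{equation}
\end{lemma}
\begin{proof}
For an admissible triple $\pi=(t,\alpha,\delta)$ and $\xi\in\R^d$, define
\[
\Phi_{\pi,\xi}(x)=(1-\alpha)x+\alpha\big(\prox_{tf}^\delta(x)+\xi\big),\qquad w_\pi(x)=1+\frac{\alpha_{\min}v(x,t,\delta)}{T\delta}.
\]
By Lemma~\ref{lem:gibbs}(d), the Jacobian $D\Phi_{\pi,\xi}=(1-\alpha)I+\alpha\Sigma/(t\delta)$ is symmetric positive definite everywhere. So $\Phi_{\pi,\xi}$ is strictly monotone, hence injective. If $\lambda_1,\dots,\lambda_d\ge0$ are the eigenvalues of $\Sigma$, then
\begin{equation}\label{eq:det}
\det D\Phi_{\pi,\xi}(x)\ge(1-\alpha)^d\prod_{i=1}^d\Big(1+\frac{\alpha\lambda_i}{t\delta}\Big)\ge(1-\alpha_{\max})^d\,w_\pi(x).
\end{equation}

Fix an integer $R\ge1$. Take $K=0$ in case (a) of Assumption~\ref{as:4}, and any integer $K\ge1$ in case (b). In both cases $x^K$ has a density bounded by a constant $M_K$. In case (b) this holds because, given $\mathcal F_{K-1}$, the point $x^K$ is a translate of $\alpha_{K-1}\xi^{K-1}$.

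Let $n>K$. Freeze a parameter sequence $\boldsymbol\pi=(\pi_k)_{k<n}\in\mathcal P_n$ and vectors $\boldsymbol\zeta=(\zeta^k)_{K\le k<n}$. Put $X^K(x)=x$ and $X^{k+1}=\Phi_{\pi_k,\zeta^k}\circ X^k$, and define
\[
h_{\boldsymbol\pi}(x,\boldsymbol\zeta)=\mathbf 1\{X^n(x)\in B_R\}\prod_{k=K}^{n-1}w_{\pi_k}(X^k(x)).
\]
The map $X^n$ is smooth and injective. The chain rule, \eqref{eq:det} and the change of variables formula give
\begin{equation}\label{eq:cov}
\int h_{\boldsymbol\pi}(x,\boldsymbol\zeta)\,dx\le(1-\alpha_{\max})^{-dn}\int_{\{X^n\in B_R\}}\det DX^n(x)\,dx\le(1-\alpha_{\max})^{-dn}\vol(B_R).
\end{equation}

Now return to the actual run. Let $G_n$ be the event that $\norm{\xi^k}\le\sigma_k$ for $K\le k<n$. Since the parameter sequence of the run belongs to $\mathcal P_n$,
\[
W_n:=\mathbf 1_{G_n}\mathbf 1\{x^n\in B_R\}\prod_{k=K}^{n-1}\Big(1+\frac{\alpha_{\min}v_k}{T\delta_k}\Big)\le\mathbf 1_{G_n}\sum_{\boldsymbol\pi\in\mathcal P_n}h_{\boldsymbol\pi}(x^K,\xi^K,\dots,\xi^{n-1}).
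\]
Let $U_k$ be the uniform probability measure on $\{\norm\zeta\le\sigma_k\}$, which is a point mass if $\sigma_k=0$. On that ball, the conditional law of $\xi^k$ is at most $\Lambda U_k$. Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_K$ and then using \eqref{eq:cov}, we obtain
\[
\E W_n\le M_K\Lambda^n\sum_{\boldsymbol\pi\in\mathcal P_n}\iint h_{\boldsymbol\pi}(x,\boldsymbol\zeta)\,dx\prod_{k=K}^{n-1}U_k(d\zeta^k)\le M_K\vol(B_R)\,e^{An}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $W_n\le n^2e^{An}$ for all large $n$. This holds simultaneously for the countably many pairs $(R,K)$. For almost every bounded run, some pair makes both indicators equal to $1$ for all $n>K$. Taking logarithms proves \eqref{eq:vol}.
\end{proof}

We can now state the main result. Part (i) is conditional on a bound for the iterates, and parts (ii) and (iii) supply that bound.

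\begin{theorem}\label{thm:gibbs}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and let $\{x^k\}$ be generated by Gibbs-IPP with $1-\sqrt{\eta_-}\le\alpha_{\min}\le\alpha_{\max}<1$.
\begin{enumerate}
\item[(i)] If \eqref{eq:T} holds, then almost surely on the event that $x^k\in B_R$ for all large $k$,
\begin{equation}\label{eq:main}
f(x^k)\to f_{\min}\qquad\text{and}\qquad\max_{\hat x\in\prox_{t_kf}(x^k)}\norm{y^k-\hat x}\to0 .
\end{equation}
\item[(ii)] Suppose $\liminf_{\norm x\to\infty}f(x)/\norm x^2>4/\tau$, as is the case if $f$ is $2$-coercive. There is $T_1$, depending only on $f$ and $\tau$, such that \eqref{eq:main} holds almost surely whenever $T>T_1$.
\item[(iii)] Suppose $f$ is $p$-coercive for some $p>0$, $x^0\in B_{R_0}$, and $\norm{\xi^k}\le R_0$ for all $k$. There is $T_2$, depending only on $f$, $R_0$ and $\bar\epsilon$, such that \eqref{eq:main} holds almost surely whenever $T\ge t_0>T_2$. In this case any $\alpha_{\min}>0$ is allowed.
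\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix a run that eventually stays in $B_R$ and satisfies \eqref{eq:vol} and $\sum_k\norm{\xi^k}^2<\infty$.

We first show that the run comes near $X^*$ infinitely often. Let $\omega>0$. All summands in \eqref{eq:vol} are nonnegative, and those with $v_k>\omega^2/2$ tend to infinity because $\delta_k\to0$. Such indices therefore have density zero. By \eqref{eq:ev} and Lemma~\ref{lem:gibbs}(a), the set $\{k:e_k>\omega\}$ has density zero too. For every $L$, its complement thus contains infinitely many intervals of length $L+1$. By Lemma~\ref{lem:window}, for every $\gamma>0$,
\begin{equation}\label{eq:io}
f(x^n)<\gamma\ \text{ and }\ t_n=T\quad\text{for infinitely many } n.
\end{equation}

Next we show that the run stays near $X^*$, including at the steps of large variance. Let $0<\gamma\le\bar\epsilon^2T/25$. Choose $n\ge1$ as in \eqref{eq:io}, so large that $x^k\in B_R$ for $k\ge n$, that
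\[
C_F\delta_n+\frac1{2T}\sum_{k\ge n}\norm{\xi^k}^2\le\gamma,
\]
and that $|F-u|\le\gamma$ and $\E\phi\le u+\gamma$ on $B_R\times\{T\}$ for all $\delta\le\delta_n$. Put $m^k=\prox_{t_kf}^{\delta_k}(x^k)$ and $S_k=F(x^k,T,\delta_k)+C_F\delta_k$. By convexity,
\[
\norm{x^{k+1}-m^k}^2\le(1-\alpha_k)\norm{x^k-m^k}^2+\alpha_k\norm{\xi^k}^2.
\]
So whenever $k\ge n$ and $t_k=T$, Lemma~\ref{lem:gibbs}(b) and (c) give
\[
S_{k+1}\le F(x^{k+1},T,\delta_k)+C_F\delta_k\le S_k+\norm{\xi^k}^2/(2T).
\]
Suppose $t_j=T$ for $n\le j\le k$. Summing the last inequality yields
\[
u(x^k,T)\le S_k+\gamma\le F(x^n,T,\delta_n)+2\gamma\le4\gamma .
\]
Consequently $\norm{m^k-x^k}^2\le2T\,\E\phi(Z;x^k,T)\le10T\gamma$. Since $\norm{\xi^k}^2\le2T\gamma$, we get
\[
\norm{y^k-x^k}\le5\sqrt{T\gamma}\le\bar\epsilon T,
\]
and $t_{k+1}=T$ by \eqref{eq:rule}. By induction, these bounds hold for all $k\ge n$.

As $\gamma$ is arbitrary, $u(x^k,T)\to0$ and $y^k-x^k\to0$. All cluster points of $\{x^k\}$ therefore lie in $X^*$, so $f(x^k)\to0$. Finally, $\norm{\hat x-x^k}^2\le2Tu(x^k,T)$ for every $\hat x\in\prox_{Tf}(x^k)$. This proves \eqref{eq:main}.

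Parts (ii) and (iii) are reduced to (i) in Appendix~\ref{app:bound}.
\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}
The necessity of Assumption~\ref{as:2} and of vanishing errors was discussed in Section~\ref{sec:IPP}. Here we examine the randomness and the damping.

Some randomness is needed in Theorem~\ref{thm:gibbs}. If $f$ is even and $f(0)>f_{\min}$, then Gibbs-IPP with exact integrals never leaves $x^0=0$. Moreover, a single error of size $\mathcal O(\norm{x^0})$ sends a nearby $x^0$ to $x^1=0$. Thus the exceptional null set in case (a) of Assumption~\ref{as:4} can be nonempty, and the density bound in case (b) cannot be dropped.

Among conditions involving only $\alpha_{\min}$ and $\eta_-$, the lower bound in Theorem~\ref{thm:IPP} is the best possible, even without errors.

\begin{proposition}\label{prop:low}
Let $\eta_-,\theta_1,\theta_2,\bar\epsilon$ be given, and let $0<\alpha<1-\sqrt{\eta_-}$. There exist $\eta_+$, $\tau=t_0$, a continuous $\frac12$-coercive function $f:\R\to\R$ satisfying \eqref{eq:gap}, and a nondegenerate compact interval $I$ disjoint from $X^*$, with the following property. For every $T\ge t_0$, every run of Algorithm~\ref{alg:IPP} with $\alpha_k\equiv\alpha$, $y^k\in\prox_{t_kf}(x^k)$ and $x^0\in I$ stays in $I$.
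\end{proposition}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

The upper bound $\alpha_{\max}<1$ in Theorem~\ref{thm:gibbs} enters only through \eqref{eq:det}, where it prevents contraction in one direction from cancelling expansion in another. Without damping, this cancellation does occur.

\begin{proposition}\label{prop:high}
There exist a continuous function $f:\R^2\to\R$ and a neighborhood $U$ of $0$ with the following properties. The only points with $0\in\partial f(x)$ are four global minimizers, none of which is $0$, and $f\ge\dist(\cdot,X^*)^2$. For all $T\ge\tau\ge2$, Gibbs-IPP with $\alpha_k\equiv1$, $\delta_k=2^{-k}$ and $\xi^k\equiv0$ satisfies $x^k\to0$ for every $x^0\in U$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

For $\tau>4$, this function satisfies the hypotheses of Theorem~\ref{thm:gibbs}(ii). With $T$ large, replacing $\alpha_k\equiv1$ by any constant in $[1-\sqrt{\eta_-},1)$ therefore turns failure on an open set into convergence almost everywhere.

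\section{Conclusions}\label{sec:concl}
The IPP method reaches the global minimum as soon as its errors tend to zero, under a necessary condition on the objective and an optimal lower bound on the damping parameter. When it is driven by damped Gibbs means, the proximal errors tend to zero almost surely without being assumed to. Neither uniqueness of the minimizer, nor smoothness, nor a cooling rate is required.

The results have limits. They do not bound the number of function evaluations needed to integrate a Gibbs mean, which can be very large at low temperature \cite{NLMV}. Theorem~\ref{thm:gibbs} gives no rate, and with several minimizers it does not assert that $\{x^k\}$ has a single limit. It covers numerical integration only when the error has the spread required by Assumption~\ref{as:4}(b), which an added perturbation guarantees. Whether the intrinsic noise of the Monte Carlo estimator suffices is left open.

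\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
For large $k$ we have $t_k=T$ and, by \eqref{eq:id}, $f(z^k)<\mu$. Write $D_k=\dist(x^k,X^*)$ and $D_k'=\dist(z^k,X^*)$. From \eqref{eq:QG} and \eqref{eq:id},
\[
2(D_k')^2+r_k^2\le2Tu_k+b_k^2\le D_k^2+b_k^2\le(D_k'+r_k)^2+b_k^2 .
\]
Hence $D_k'\le2r_k+b_k$, and so $2Tu_k\le(3r_k+b_k)^2\le10(r_k^2+b_k^2)$. By \eqref{eq:id}, \eqref{eq:desc} and convexity,
\[
2Tu_{k+1}\le2Tu_k-\alpha_{\min}r_k^2+e_k^2\le\varrho\cdot2Tu_k+2e_k^2 .
\]
Iterate this inequality and use $D_k^2\le2((D_k')^2+r_k^2)\le4Tu_k+2e_k^2$. \qed

\subsection{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}
Since $\phi\ge\norm{z-x}^2/(2t)$, all the integrals converge and may be differentiated under the integral sign.

(a) For $x\in B_R$ we have $\prox_{tf}(x)\subset B_{2R}$. Given $\gamma>0$, uniform continuity yields $s>0$, independent of $(x,t)\in B_R\times[\tau,T]$, such that $\phi\le u+\gamma$ within distance $s$ of a proximal point. Thus
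\[
F\le u+\gamma-\delta\log\vol(B_s).
\]
For $\theta\in(0,1)$, Jensen's inequality gives
\[
e^{(1-\theta)\E\phi/\delta}\le\E e^{(1-\theta)\phi/\delta}=e^{F/\delta}\int e^{-\theta\phi/\delta}dz\le e^{F/\delta}(2\pi T\delta/\theta)^{d/2}.
\]
Therefore
\[
(1-\theta)u\le(1-\theta)\E\phi\le F+\tfrac{d\delta}{2}\log(2\pi T\delta/\theta).
\]
Taking $\theta=\delta\to0$ proves (a). Taking $\theta=1/2$ shows that $\E\phi$ is bounded on $B_R\times[\tau,T]\times(0,1]$.

(b) We have $\partial_\delta F=(F-\E\phi)/\delta=\E\log\rho(Z)$, where $\rho$ is the Gibbs density. The relative entropy of $\rho$ with respect to $\mathcal N(x,I)$ is nonnegative, so
\[
\partial_\delta F\ge-\tfrac12\E\norm{Z-x}^2-\tfrac d2\log2\pi\ge-T\,\E\phi-\tfrac d2\log2\pi .
\]
The right side is bounded below, by the last sentence of (a).

(c) Let $Y=(\norm{Z-x'}^2-\norm{Z-x}^2)/(2t)$. By Jensen's inequality,
\[
F(x',t,\delta)-F(x,t,\delta)=-\delta\log\E e^{-Y/\delta}\le\E Y=(\norm{x'-m}^2-\norm{x-m}^2)/(2t).
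\]

(d) The Gibbs density is proportional to $e^{\langle x,z\rangle/(t\delta)}$ times a factor independent of $x$. Differentiating its mean in $x$ gives $\Sigma/(t\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:gibbs}(ii) and (iii)}\label{app:bound}
In both cases $\int e^{-f/2}dz<\infty$. Let $\delta\le1$ and $s=\norm{x-x^*}$. Restricting the integral that defines $F$ to $B_1$ gives $F\le\max_{B_1}f+(s+1)^2/(2t)+|\log\vol(B_1)|$. By Jensen's inequality,
\begin{equation}\label{eq:moment}
\E e^{f(Z)/2}\le\big(\E e^{\phi/(2\delta)}\big)^\delta=e^F\Big(\int e^{-\phi/(2\delta)}dz\Big)^\delta\le e^F\max\Big\{1,\int e^{-f/2}dz\Big\}\le C_0e^{(s+1)^2/(2t)},
\end{equation}
where $C_0\ge1$ depends only on $f$.

(ii) By \eqref{eq:moment}, $\E f(Z)\le2\log C_0+(s+1)^2/\tau$. The growth condition gives $\norm{z-x^*}^2\le\tau f(z)/4+C_1$ for all $z$ and some $C_1$. Hence $\norm{m-x^*}\le s/2+C_2$, with $C_2$ depending only on $f$ and $\tau$. It follows that
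\[
\norm{x^{k+1}-x^*}\le(1-\alpha_k/2)\norm{x^k-x^*}+\alpha_k(C_2+\norm{\xi^k}).
\]
Since $\xi^k\to0$ almost surely, $\limsup_k\norm{x^k-x^*}\le2C_2$ almost surely. Apply (i) with $R=2C_2+1$ and $T_1=\max\{\bar t,R^2/(2\mu)\}$.

(iii) By $p$-coercivity, $\norm{z-x^*}\le C_3e^{f(z)/2}$ for all $z$ and some $C_3$. Put
\[
R=R_0+2C_0C_3,\qquad T_2=\max\{(R+1)^2,\ 2R/\bar\epsilon,\ \bar t,\ R^2/(2\mu)\}.
\]
If $x^k\in B_R$ and $t_k>T_2$, then \eqref{eq:moment} gives $\norm{m^k-x^*}\le2C_0C_3$. So $y^k$ and $x^{k+1}$ lie in $B_R$, $q_k\le\bar\epsilon$, and $t_{k+1}\ge t_k$. By induction the run stays in $B_R$ and never takes the branch involving $\eta_-$. We may therefore increase $\eta_-$ until $\alpha_{\min}\ge1-\sqrt{\eta_-}$ without changing the run, and apply (i). \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}
Set $\tau=t_0=\eta_-$ and fix $\hat t\in(\eta_-,(1-\alpha)^2)$. Take $D>1$ so large that
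\begin{equation}\label{eq:D}
\frac{(1-\alpha)^2(D-1)^2}{2\hat t}>\frac{D^2}2+\bar\epsilon D,\qquad\alpha(D-1)>4\bar\epsilon .
\end{equation}
Define
\[
f(z)=\min\{D|z|/\tau,\ D^2/2+\bar\epsilon|z-D|\},\qquad I=[(1-\alpha)(D-1),\,D].
\]
Then $X^*=\{0\}$, and \eqref{eq:gap} holds with $\mu=D^2/2$.

Let $x\in I$ and $t\ge\tau$. The first branch of $f$ has proximal point $0$ and envelope value $x^2/(2t)$. The second has proximal point $x+\min\{\bar\epsilon t,D-x\}$ and envelope value in $[D^2/2,\,D^2/2+\bar\epsilon D]$. Call a step a \emph{jump} or a \emph{slide} according to whether it uses the first or the second point. The step is a slide if $t\le\hat t$, by \eqref{eq:D}, and it is a jump if $t>1$.

A slide has $q_k\le\bar\epsilon$ and reduces $D-x$ by $\alpha\min\{\bar\epsilon t,D-x\}$. So slides preserve $I$, and there is $N\ge1$, independent of $\eta_+$ and $T$, such that $N$ or more consecutive slides from $I$ end in $[D-1,D]$. Choose $\eta_+\in(1,2]$ with $\eta_-\eta_+^N\le\hat t$.

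Suppose $x^k\in I$ and $t_k\le\eta_-\eta_+$, as is true for $k=0$. The next $N$ steps have $t\le\hat t$ and are slides. If no jump follows, the run stays in $I$. Otherwise let $n\ge k+N$ be the next jump. Then $x^n\in[D-1,D]$, so $x^{n+1}=(1-\alpha)x^n\in I$. Step $n-1$ was a slide, so $t_{n-1}\le1$, $t_n\le\eta_+$ and $q_{n-1}\le\bar\epsilon$. By \eqref{eq:D},
\[
q_n\ge\alpha(D-1)/2>2\bar\epsilon\ge\theta_2q_{n-1}+\bar\epsilon .
\]
Hence $t_{n+1}=\max\{\eta_-t_n,\tau\}\le\eta_-\eta_+$, and the argument repeats from $n+1$. \qed

\subsection{Proof of Proposition~\ref{prop:high}}\label{app:high}
We place a pair of wells on each coordinate axis, shaped so that the Gibbs measure switches pairs whenever the temperature is halved. Write $z=(z_0,z_1)$, $c_0=(1,0)$ and $c_1=(0,1)$. For $l\in\{0,1\}$ and $r>0$, set
\[
\ell(r)=\log(1+r^{-2}),\qquad h_l(\ell)=1+\tfrac15\sin^2\big(\pi\log_2\ell-\tfrac{l\pi}2\big),\qquad g_l(r)=\frac{h_l(\ell(r))}{\ell(r)},
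\]
and let $g_l(0)=0$. Since $|\ell h_l'(\ell)|\le\pi/(5\log2)<1\le h_l$, we have $g_l'>0$ on $(0,\infty)$. Since $\ell(r)\le\min\{r^{-1},r^{-2}\}$, we have $g_l(r)\ge\max\{r,r^2\}$. Define
\[
f(z)=\min_{l\in\{0,1\}}\ \min_{\pm}\ g_l(\norm{z\mp c_l}).
\]
This function is continuous and even in each coordinate, $X^*=\{\pm c_0,\pm c_1\}$, and $f\ge\dist(\cdot,X^*)^2$. At a point outside $X^*$, $f$ is touched from above by a function that is smooth there and has nonzero gradient. So $0\notin\partial f$ at that point.

\emph{Moments of the Gibbs measure.} Fix $k\ge0$, and let $\delta=2^{-k}$, $\beta=2^{k/2}$, $t\ge2$ and $\norm x\le\delta$. Let $i\in\{0,1\}$ have the parity of $k$, and let $j=1-i$. Below, $C\ge1$ denotes absolute constants. We have $h_i(\beta)=1$ and $h_j(\beta s)=1+\frac15\cos^2(\pi\log_2s)$. The function $s+h_j(\beta s)/s$ does not depend on $k$, exceeds $2$ on $(0,\infty)$, and tends to infinity at both ends. So for an absolute constant $\gamma\in(0,1/8]$,
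\begin{equation}\label{eq:wrong}
\ell+\beta^2h_j(\ell)/\ell\ge(2+2\gamma)\beta\qquad\text{for all }\ell>0 .
\end{equation}

The Gibbs density is proportional to
\[
\psi(z)=\exp\Big(-\beta^2\Big[f(z)+\frac{\norm{z-x}^2-1}{2t}\Big]\Big).
\]
The disc about $c_i$ on which $\ell(\norm{z-c_i})\ge\beta$ has radius $(e^\beta-1)^{-1/2}\le C\delta$ and area at least $e^{-\beta}$. On it, $f\le1/\beta$ and $\norm{z-x}^2-1\le C\delta$. Hence
\begin{equation}\label{eq:mass}
\int\psi\,dz\ge e^{-2\beta}/C .
\end{equation}
For an upper bound, assign each $z$ to the first well $\pm c_l$, in some fixed order, that attains the minimum defining $f(z)$. Write $w=z\mp c_l$ and $\ell=\ell(\norm w)$. Since $\norm{z-x}^2-1\ge-2(\norm w+\delta)$ and $t\ge2$,
\[
\psi(z)\le2\exp\big(-\beta^2[g_l(\norm w)-\norm w/2]\big).
\]
We split the plane into three regions.
\begin{itemize}
\item Where $\ell<\beta/8$, we have $g_l\ge\max\{8/\beta,\norm w\}$. So $\beta^2[g_l-\norm w/2]\ge\beta^2g_l/2\ge3\beta+\norm w/8$. This region contributes at most $Ce^{-3\beta}$ to $\int\norm z^2\psi\,dz$.
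\item Where $\ell\ge\beta/8$ and $l=j$, we have $\norm w^2=(e^\ell-1)^{-1}\le Ce^{-\beta/8}$. So $\beta^2\norm w\le C$ and $\norm z\le C$, and the area element is at most $Ce^{-\ell}d\ell$. Splitting the integral at $\ell=3\beta$ and using \eqref{eq:wrong}, we bound the contribution by
\[
C\int_{\beta/8}^\infty e^{-\ell-\beta^2h_j(\ell)/\ell}\,d\ell\le C\big(3\beta e^{-(2+2\gamma)\beta}+e^{-3\beta}\big)\le Ce^{-(2+\gamma)\beta}.
\]
\item Where $\ell\ge\beta/8$ and $l=i$, we have $\norm z\le C$ and $z_j^2=w_j^2\le Ce^{-\beta/8}$.
\end{itemize}
Together with \eqref{eq:mass}, these estimates give $\E Z_i^2\le C$ and $\E Z_j^2\le Ce^{-\gamma\beta}$.

\emph{The iteration.} By symmetry, the coordinate $m_l$ of the Gibbs mean vanishes when $x_l=0$. By Lemma~\ref{lem:gibbs}(d), $0\le\partial m_l/\partial x_l\le\E Z_l^2/(t\delta)$. Integrating in $x_l$ within the disc $\norm x\le\delta$ gives
\[
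|m_i|\le C2^k|x_i|,\qquad|m_j|\le C2^k\exp(-\gamma2^{k/2})\,|x_j| .
\]
Each coordinate plays the role of $j$ in one of any two consecutive steps. Therefore, if $\norm{x^k}\le2^{-k}$ for all $k<n$, then
\[
\norm{x^n}\le Q_n\norm{x^0},\qquad Q_n:=C^n2^{n^2}\exp\big(1-\gamma2^{(n-2)/2}\big).
\]
Since $2^nQ_n\to0$, the set $U=\{x:\norm x\sup_{n\ge0}2^nQ_n<1\}$ is a neighborhood of $0$. For $x^0\in U$, induction gives $\norm{x^n}\le2^{-n}$ for all $n$. \qed

\end{document}
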